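# Fortification Reduces Sampling Error

Claude

*Autonomous unpublished manuscript*

## Sharp Confidence Bounds for Estimation-Fortified Robust Satisficing

We sharpen the confidence bound of Sim, Tang, Zhou, and Zhu for the estimation-fortified robust satisficing model. With $S$ samples of $N\ge3$ uncertain parameters, their bound has a sampling term of order $S^{-1/N}$, and the optimal value $\Theta$ of the model multiplies only the estimation error. We identify the smallest bound that is valid for all reward functions and show that fortification also reduces the sampling term. When the prediction model can move the samples in enough directions and the noise density has bounded variation, that term becomes $\Theta^{1-2/N}S^{-1/N}+S^{-2/(N+2)}$. We give the corresponding rates for low-rank prediction models and rougher densities, with matching lower bounds that hold for every estimator. Next, we change the estimation penalty so that the faster rate no longer requires a small $\Theta$. In the same setting, the resulting decision has minimax-optimal regret over Lipschitz rewards, and the in-sample regression error enters only at second order.

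*Key words*: robust satisficing, prescriptive analytics, Wasserstein distance, finite-sample guarantees

---

## 1. Introduction

A decision model that relies on a regression faces two statistical errors. The regression coefficients are estimated, and the noise distribution is known only through finitely many residuals. A guarantee on the out-of-sample reward must account for both. Ideally, it also shows how much of each error the decision model removes.

One stream of guarantees places no restriction on the complexity of the decision set. Mohajerin Esfahani and Kuhn (2018) derive such a guarantee for Wasserstein robust optimization from the concentration results of Fournier and Guillin (2015). Kannan et al. (2020) and Zhu et al. (2024) extend it to regression residuals. For robust satisficing, Long et al. (2023) and Li et al. (2024) give analogous bounds, and Zhang et al. (2026) treat decision-dependent covariates. This approach pays for the Wasserstein error of an empirical distribution, which is of order $S^{-1/N}$. A second stream obtains rates near $S^{-1/2}$ by bounding the entropy or Rademacher complexity of the family of rewards (see, *e.g.*, Gao 2023, Le and Malick 2024, Li et al. 2026). Those rates are preferable when that complexity is small. Our results belong to the first stream.

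Sim et al. (2023) introduce the estimation-fortified robust satisficing model, which minimizes the sensitivity of a decision to the regression coefficients. Their Theorem 4 bounds the target shortfall, per unit of fragility, by the Wasserstein error plus the optimal sensitivity $\Theta$ times the estimation error. For a fixed regression model, these terms are typically of orders $S^{-1/N}$ and $\Theta S^{-1/2}$. The theorem therefore credits fortification only with improving a lower-order term.

In this paper, we show that fortification improves the leading term. A fortified decision is protected against every vector of coefficients, and hence against every mixture of them. Mixing the coefficients smooths the predicted empirical distribution at a cost proportional to $\Theta$. We first show that the best mixture gives the exact reward-independent bound (Theorem 1). We then determine its order (Theorems 2 and 3). These three results concern the model of Sim et al. (2023) without modification. Subsequently, we introduce a penalty under which smoothing is cheap for every reward (Theorem 4). We give an instance where this penalty finds the true optimal decision while the earlier models fail at every target and radius.

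Several ingredients have precedents. Smoothing is known to accelerate Wasserstein convergence (Goldfeld et al. 2020, Divol 2021), and our best exponent is the minimax exponent for density estimation in that metric (see Niles-Weed and Berthet 2022 and the references there). Petzka et al. (2021) convert robustness to parameter perturbations into kernel smoothing when analyzing neural networks. Tahmasebi and Jegelka (2024) show that exact invariances reduce the effective dimension. Expansions of the residual empirical process in the estimation error are classical (see, *e.g.*, Mammen 1996). Our contributions are the exact bound for the fortified model, its sharp dependence on $\Theta$ and on the rank of the prediction model, and the new penalty with its regret guarantee.

**Notation.** We write $[S]=\{1,\dots,S\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb P\varphi$ for $\mathbb E_{\mathbb P}[\varphi(\tilde z)]$. The type-1 Wasserstein distance $\Delta(\mathbb P,\mathbb Q)$ is the supremum of $\mathbb P\varphi-\mathbb Q\varphi$ over 1-Lipschitz functions $\varphi$. Positive constants $c$ and $C$ may change from line to line. Throughout, $N\ge3$. Proofs are in Appendix A.

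## 2. Fortified decision model with prediction

We consider a reward $f(x,z)$ with decision $x\in\mathcal X$ and uncertain parameters $z\in\mathcal Z\subseteq\mathbb R^N$. Given the current side information $u$, the parameters are
$$\tilde z=h(w^\star,u)+H(u)\tilde\epsilon\sim\mathbb P^\star .$$
The map $h$ is linear in the unknown coefficients $w^\star\in\mathcal W\subseteq\mathbb R^M$, and $H$ is known and invertible. Each $w$ turns the data $(\hat u_s,\hat v_s)$, $s\in[S]$, into the predicted samples
$$h(w,u)+H(u)H(\hat u_s)^{-1}\big(\hat v_s-h(w,\hat u_s)\big)=z_s+A_s(w-w^\star).$$
Here $z_s$ is the predicted sample at $w^\star$, and the observable matrix $A_s$ is given by
$$A_sr=h(r,u)-H(u)H(\hat u_s)^{-1}h(r,\hat u_s).$$
Let $\hat{\mathbb P}_w$ be the empirical distribution of the predicted samples. Let $\hat w\in\mathcal W$ be any estimate, and put $\hat r=\hat w-w^\star$. Except in Section 5, probabilities are conditional on the side information.

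**Assumption 1.** *The samples $z_1,\dots,z_S$ are independent with distribution $\mathbb P^\star$, and $\mathbb E\exp(\|\tilde z\|/\Lambda)\le2$ for some $\Lambda>0$.*

The first condition follows from independent sampling and Assumption 1 of Sim et al. (2023). The second is weaker than the light-tail condition behind their rate.

**Robust satisficing and fortification**

For $\kappa\ge0$, define
$$f_\kappa(x,y)=\inf_{z\in\mathcal Z}\{f(x,z)+\kappa\|z-y\|\},\qquad y\in\mathbb R^N.$$
As a function of $y$, this is either identically $-\infty$ or $\kappa$-Lipschitz, and it is at most $f(x,y)$ on $\mathcal Z$.

The predict-then-optimize model has value $\hat Z=\max_x\hat{\mathbb P}_{\hat w}f(x,\cdot)$. For a target $\tau\le\hat Z$, the residual-based robust satisficing model finds the least $\kappa$, denoted $K_\tau$, such that $\tau\le\hat{\mathbb P}_{\hat w}f_\kappa(x,\cdot)$ for some $x$. For a fragility level $K$ and a guarding target $\underline\tau$, the fortified model is
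$$
\begin{aligned}
\Theta=\min\ &\theta\\
\text{s.t. }&\underline\tau\le\hat{\mathbb P}_wf_K(x,\cdot)+K\theta\,\Upsilon(\hat w-w)\qquad\forall w\in\mathcal W,\\
&x\in\mathcal X,\ \theta\ge0 .
\end{aligned}\tag{1}
$$
Sim et al. (2023) take $K=K_\tau$, $\underline\tau\le\tau$, and a seminorm $\Upsilon$, such as the nominal metric $\bar\Upsilon(r)=\frac1S\sum_s\|A_sr\|$. We allow any data-dependent $K\ge0$ and $\underline\tau$, and any continuous $\Upsilon\ge0$ with $\Upsilon(0)=0$.

The confidence bound in their Theorem 4 is the probabilistic form of
$$\underline\tau-\mathbb P^\star f(\hat x,\cdot)\le K_\tau\big(\Delta(\mathbb P^\star,\hat{\mathbb P}_{w^\star})+\Theta\Upsilon(\hat r)\big),\tag{2}$$
where $\hat x$ solves Problem (1). If $\mathbb P^\star$ has a bounded density, then $S$ balls of radius $cS^{-1/N}$ cover at most half of its mass. Every distribution on $S$ points is therefore at distance at least $cS^{-1/N}/2$ from $\mathbb P^\star$. In particular, the bracket in (2) is at least of this order even when $\Theta=0$.

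## 3. Sharp confidence bounds

**The exact shortfall radius**

For a distribution $\nu$ on $\mathcal W$, let $\hat{\mathbb P}_\nu=\int\hat{\mathbb P}_w\,\nu(dw)$.

**Definition 1 (Shortfall radius).** For $\theta\ge0$,
$$R(\theta)=\inf_\nu\Big\{\Delta(\mathbb P^\star,\hat{\mathbb P}_\nu)+\theta\int\Upsilon(\hat w-w)\,\nu(dw)\Big\},$$
where $\nu$ ranges over the distributions on $\mathcal W$ under which $\|w\|$ and $\Upsilon(\hat w-w)$ are integrable.

**Theorem 1.** *(a) Every feasible solution $(x,\theta)$ of Problem (1) satisfies, for every distribution $\mathbb P$ on $\mathcal Z$ with finite mean,*
$$\underline\tau-\mathbb Pf(x,\cdot)\le K\big(R(\theta)+\Delta(\mathbb P,\mathbb P^\star)\big).$$

*(b) For every $\mathbb P^\star$, there is a reward function on $\mathcal Z=\mathbb R^N$, fixed before sampling, with the following property. Whenever $\hat{\mathbb P}_{\hat w}\ne\mathbb P^\star$ and $\theta\ge0$, the targets $\tau=\hat Z$ and $\underline\tau=R(\theta)\le\tau$, with $K=K_\tau$, give $K_\tau=1$, $\Theta\le\theta$, and*
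$$\underline\tau-\mathbb P^\star f(\hat x,\cdot)=K_\tau R(\Theta)=R(\theta).$$

Taking $\nu$ to be the point mass at $w^\star$ recovers (2), so Theorem 1 is never weaker than that bound. Part (b) shows that no further improvement holds for all rewards. Its extremal instance has a rich decision set, which (2) also permits.

**How fortification reduces the sampling term**

The gain from mixing depends on the number of directions in which the coefficients can move a sample.

**Assumption 2.** *There are $d\in[0,N]\setminus\{N-2\}$, $b\ge1$, and a centered random vector $\tilde\xi\in\mathbb R^M$, whose law may depend on the side information, such that $w^\star+\sigma\tilde\xi\in\mathcal W$ for all $\sigma\in[0,1]$ and*
$$\frac1S\sum_{s\in[S]}\big(1+\mathbb E\|A_s\tilde\xi\|^{N+3}\big)\sup_y\Pr\big[\|A_s\tilde\xi-y\|\le\rho\big]\le b\min\{\rho,1\}^d\qquad\forall\rho>0.\tag{3}$$

The assumption always holds with $d=0$ and $\tilde\xi=0$. Section 5 verifies it with $d>N-2$ for multivariate linear regression. Condition (3) for one exponent implies it for all smaller ones, so excluding $d=N-2$ costs an arbitrarily small amount in the exponent. The vector $\tilde\xi$ is used only in the analysis.

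We measure the regularity of the noise by
$$\omega(\sigma)=\sup_{\|y\|\le\sigma}\ \sup_{|g|\le1}\big|\mathbb Eg(\tilde z+y)-\mathbb Eg(\tilde z)\big| .$$
If $\mathbb P^\star$ has a density, then $\omega(\sigma)\to0$ as $\sigma\to0$, by continuity of translation in $L^1$. For explicit rates we use the condition
$$\omega(\sigma)\le L\sigma^\alpha\quad\forall\sigma>0,\qquad\text{where }\alpha\in(0,1].\tag{4}$$
It holds with $\alpha=1$ for every density of bounded variation, including Gaussian densities and uniform densities on boxes. Define
$$k=\min\{d,N-2\},\qquad \ell(\sigma)=(S\sigma^k)^{-1/(N-k)},\qquad\beta=\frac{1+\alpha}{N+\alpha(N-k)} .$$
We have $\beta\le2/(N+2)<1/2$, and $\beta>1/N$ whenever $k>0$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\Upsilon$ is a seminorm with $\mathbb E\Upsilon(\tilde\xi)\le b$, as is automatic for the nominal metric. Let $t\in[1,S]$. With probability at least $1-(2+\log_2S)e^{-t}$, simultaneously for all $\theta\ge0$,*
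$$R(\theta)\le\theta\Upsilon(\hat r)+C\inf_{0<\sigma\le1}\big\{(\theta+\omega(\sigma))\sigma+\ell(\sigma)\big\}+C\sqrt{t/S}.\tag{5}$$
*The following consequences hold.*

- *If $\mathbb P^\star$ has a density and $k>0$, the infimum is at most $2\theta^{k/N}S^{-1/N}+o(S^{-1/N})$, uniformly in $\theta$.*
- *Under (4), on the same event, for every reward and all targets, an optimal solution of Problem (1) satisfies*
$$\underline\tau-\mathbb P^\star f(\hat x,\cdot)\le K\Big(\Theta\Upsilon(\hat r)+C\big(\Theta^{k/N}S^{-1/N}+S^{-\beta}+\sqrt{t/S}\big)\Big).\tag{6}$$

*The constant $C$ depends only on $N,\Lambda,b,d$ and, in (6), on $L$.*

Theorem 2 keeps the estimation term of (2) and multiplies the order of its sampling term by $\Theta^{k/N}$, down to a floor of $S^{-\beta}$. For $d>N-2$ and $\alpha=1$, the sampling term is
$$\Theta^{1-2/N}S^{-1/N}+S^{-2/(N+2)} .$$
The model obtains this gain without knowing $d$, $\alpha$, or $L$. We next show that both terms are necessary.

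**Theorem 3.** *Fix $M$, $a\ge1$, $\alpha\in(0,1]$, and an integer $d\in[N]$. There are a compactly supported $\mathbb P^\star$ satisfying (4) and constants $c,S_0>0$ with the following property. Suppose $\Upsilon=\bar\Upsilon$ and*
$$\operatorname{rank}A_s\le d,\qquad\|A_sr\|\le a\bar\Upsilon(r)\qquad\forall s\in[S],\ r\in\mathbb R^M.$$
*Then, for each $S\ge S_0$ and $\theta\in[0,1]$, with probability at least $1-1/S$,*
$$R(\theta)\ge c\big(\theta^{k/N}S^{-1/N}+S^{-\beta}\big)$$
*simultaneously for all $\mathcal W$ and all $\hat w\in\mathcal W$.*

By Theorem 1(b), an optimal solution of the fortified model actually incurs this shortfall. For each integer $d\ne N-2$, both theorems apply to $\mathcal W=\mathbb R^d$ and $A_sr=a_s(r,0)$ with $a_s\in[1,2]$, taking $\tilde\xi$ uniform on a ball. With a root-$S$ consistent estimator, the two bounds then match up to constants.

## 4. Fortification with a split penalty

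Bound (6) has a better exponent than (2) when $\Theta$ is polynomially small, and the nominal metric need not allow this. For example, a linear reward is sensitive to every change in the mean of the predicted samples. Smoothing, however, can leave that mean unchanged. This suggests charging the two kinds of perturbation differently. Let
$$\bar A=\frac1S\sum_{s\in[S]}A_s,\qquad\|r\|_S=\Big(\frac1S\sum_{s\in[S]}\|A_sr\|^2\Big)^{1/2}.$$

**Definition 2 (Split penalty).** The split penalty of order $\alpha$ is
$$\Upsilon_\alpha(r)=\|\bar Ar\|+\|r\|_S^{1+\alpha}.$$

This penalty is not a seminorm, but it is convex. For a reward that is concave in $x$ and convex in $z$, the robust constraint therefore remains concave in $(x,\theta)$ and convex in the uncertain variables.

**Theorem 4.** *Suppose Assumptions 1 and 2 and condition (4) hold, with $\bar A\tilde\xi=0$ and $M\le S$. Let $\Upsilon=\Upsilon_\alpha$, $\theta_0=2+2L$, and $t\in[1,S]$. Fix $x^\circ\in\mathcal X$ and $\kappa^\circ\ge0$ such that $V^\circ=\mathbb P^\star f_{\kappa^\circ}(x^\circ,\cdot)$ is finite, and put*
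$$\mathcal E=\|\bar A\hat r\|+\|\hat r\|_S^{1+\alpha}+S^{-\beta}+\frac MS+\sqrt{\frac tS}.$$
*With probability at least $1-6e^{-t}$, the following hold for all $K$ and $\underline\tau$.*

*(a) Every feasible solution $(x,\theta)$ of Problem (1) satisfies $\underline\tau-\mathbb P^\star f(x,\cdot)\le CK(1+\theta)\mathcal E$.*

*(b) If $K\ge\kappa^\circ$ and $\underline\tau\le V^\circ-C\kappa^\circ\mathcal E$, then $(x^\circ,\theta_0)$ is feasible, so $\Theta\le\theta_0$.*

*(c) If $K\ge\kappa^\circ$ and $\hat x$ attains the largest guarding target that is feasible with $\theta=\theta_0$, then*
$$\mathbb P^\star f(\hat x,\cdot)\ge V^\circ-CK\mathcal E .$$

*The constant $C$ depends only on $N,\Lambda,b,d,L,\alpha$.*

The value $V^\circ$ is the highest target that $x^\circ$ meets with fragility at most $\kappa^\circ$ when the reference distribution is $\mathbb P^\star$. Parts (a) and (b) thus give the faster rate for every guarding target that is attainable with a small margin.

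If the reward is $\bar L$-Lipschitz in $z$, we may take $K=\kappa^\circ=\bar L$ and let $x^\circ$ be a true optimal decision. Part (c) then bounds the regret by $C\bar L\mathcal E$. For fixed $M$, a root-$S$ consistent estimator, and $d>N-2$, this is of order $S^{-(1+\alpha)/(N+2\alpha)}$. The standard hypercube construction from density estimation shows that no method has a better rate.

**Proposition 1.** *Let $\alpha\in(0,1]$. There are $c,L>0$ such that, for every $S$, some reward that is 1-Lipschitz in $z$ has the following property. Every decision rule, even one that knows $w^\star$, has expected regret at least $cS^{-(1+\alpha)/(N+2\alpha)}$ under some $\mathbb P^\star$ on $[-2,2]^N$ that satisfies (4).*

**Comparison with the earlier models**

The next result shows that the gain appears in the decisions themselves.

**Proposition 2.** *Let $\mathbb P^\star$ be uniform on $[-2,2]^N$, with $\mathcal Z=\mathbb R^N$, $\mathcal W=\mathbb R^M$, and $M$ fixed. Suppose Assumption 2 holds with fixed $b$, fixed $d>0$, and $\bar A\tilde\xi=0$. Suppose also that $\|\hat r\|_S=O_p(S^{-1/2})$ and that $\sup\{(\bar Ar)_1:\bar\Upsilon(r)\le1\}$ is bounded away from zero. For each $S$ there is a reward, 1-Lipschitz in $z$, such that the following hold with probability tending to one.*

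- *Predict-then-optimize, residual-based Wasserstein robust optimization, residual-based robust satisficing, and Problem (1) with the nominal metric all have regret at least $cS^{-1/N}$, at every radius and all feasible targets.*
- *The decision in Theorem 4(c), with $\alpha=1$ and $K=K_{\hat Z}$, has zero regret.*

## 5. Application: Multi-product demand prediction

We consider homoscedastic demands for $N$ products, predicted by $h(w,u)=w_0+Qu$ with unrestricted coefficients $w=(w_0,Q)$. There are $J\ge N$ exogenous features, and $S\ge M=N(J+1)$. The historical features are independent standard Gaussian vectors with sample mean $\bar u$. For $r=(r_0,Q)$, we have $A_sr=Q(u-\hat u_s)$.

**Verification of Assumption 2.** Let $\Pi$ be the orthogonal projection onto $(u-\bar u)^\perp$. Let $\tilde G$ be an $N\times J$ standard Gaussian matrix, and set $\tilde\xi=(0,\tilde G\Pi/\sqrt J)$. Then $\bar A\tilde\xi=0$, and $A_s\tilde\xi$ is Gaussian with covariance $\varrho_s^2I$, where $\varrho_s=\|\Pi(\hat u_s-\bar u)\|/\sqrt J$. Its probability of falling in a ball of radius $\rho$ is at most $\min\{1,C(\rho/\varrho_s)^N\}$. Hence (3) holds with
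$$d=N-\tfrac32,\qquad b=\frac CS\sum_{s\in[S]}\big(\varrho_s^{-d}+\varrho_s^{N+3}\big).$$
The centered features are independent of $\bar u$, so $J\varrho_s^2\sim(1-1/S)\chi^2_{J-1}$. Since $d<J-1$, the mean of $b$ is bounded by a constant that depends only on $N$. By Markov's inequality, Assumption 2 holds with $b=C/\delta$ and $k=N-2$, with probability at least $1-\delta$.

For fixed $J$ and $u\ne0$, the supremum in Proposition 2 is also bounded away from zero with probability tending to one. To see this, take $Q$ with first row $u^\top$ and all other rows zero, and apply the law of large numbers.

**Resulting rates.** Let $\hat w$ be the least squares estimate and $v=\operatorname{tr}\operatorname{Cov}(\tilde z)$. The least squares covariance formula and the mean of an inverse Wishart matrix give
$$\mathbb E\|\bar A\hat r\|^2=v\,\frac{\|u\|^2+J/S}{S-J-2},\qquad\mathbb E\|\hat r\|_S^2=\mathbb E\|\bar A\hat r\|^2+\frac{vJ}S .$$
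Table 1 lists the resulting bounds.

**Table 1. Shortfall bounds per unit of fragility, for $\alpha=1$ and fixed confidence.**

| Bound | Sampling term | Estimation term |
|---|---|---|
| Sim et al. (2023), nominal metric | $S^{-1/N}$ | $\Theta(\lVert u\rVert+\sqrt J)/\sqrt S$ |
| Theorem 2, same model | $\Theta^{1-2/N}S^{-1/N}+S^{-2/(N+2)}$ | $\Theta(\lVert u\rVert+\sqrt J)/\sqrt S$ |
| Theorem 4, split penalty, $\theta\le\theta_0$ | $S^{-2/(N+2)}$ | $\lVert u\rVert/\sqrt S+J/S$ |

With the split penalty, the sample size needed to bring the sampling term below $\varepsilon$ falls from order $\varepsilon^{-N}$ to order $\varepsilon^{-(N+2)/2}$. When $\Theta$ is of order one and $\|u\|^2\ll J\ll S$, the estimation term improves as well.

## 6. Conclusion

Protecting a decision against errors in the regression coefficients also protects it against sampling error in the residuals. We have characterized this protection exactly and determined its order. A split penalty makes the best rate available for every Lipschitz reward. The exponents still depend on $N$, which Proposition 1 shows is unavoidable without restrictions on the rewards. Our analysis takes the current side information as given and does not cover decision-dependent prediction.

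## A. Proof of Results

Let $\mathcal F$ be the set of 1-Lipschitz functions $\varphi$ on $\mathbb R^N$ with $\mathbb P^\star\varphi=0$. For any Lipschitz $\varphi$, write
$$g_\varphi(r)=\frac1S\sum_{s\in[S]}\varphi(z_s+A_sr)-\mathbb P^\star\varphi .$$

*Proof of Theorem 1.* (a) Feasibility implies that $f_K(x,\cdot)$ is finite, hence $K$-Lipschitz. Integrating the constraint against $\nu$ gives
$$\underline\tau-K\theta\int\Upsilon(\hat w-w)\,\nu(dw)\le\hat{\mathbb P}_\nu f_K(x,\cdot)\le\mathbb Pf(x,\cdot)+K\Delta(\mathbb P,\hat{\mathbb P}_\nu).$$
Apply the triangle inequality and take the infimum over $\nu$.

(b) We first show that
$$R(\theta)=\max_{\varphi\in\mathcal F}\ \inf_{w\in\mathcal W}\big\{\hat{\mathbb P}_w\varphi+\theta\Upsilon(\hat w-w)\big\}.\tag{7}$$
Integration against $\nu$ proves "$\ge$". For the converse, every $\varphi\in\mathcal F$ satisfies $|\varphi(z)|\le\|z\|+\mathbb E\|\tilde z\|$. By Arzelà–Ascoli and dominated convergence, the convex set $\mathcal F$ is compact under locally uniform convergence.

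For finitely supported $\nu$, the function $\hat{\mathbb P}_\nu\varphi+\theta\int\Upsilon(\hat w-w)\,\nu(dw)$ is affine in each of $\varphi$ and $\nu$, and continuous in $\varphi$. The minimax theorem of Fan (1953) allows the maximum and infimum of such a function to be exchanged. The right side of (7) thus equals the infimum in Definition 1 restricted to finitely supported $\nu$, which is at least $R(\theta)$.

Now take $\mathcal X=\mathcal F$ and $f(\varphi,z)=\varphi(z)$. Since no regularity in $x$ is required, $\mathcal F$ may be indexed by a subset of $\mathbb R$. We have $\hat Z=\Delta(\mathbb P^\star,\hat{\mathbb P}_{\hat w})>0$, and $\kappa=1$ attains this target. Any $(\varphi,\kappa)$ that attains it satisfies
$$\hat Z\le\hat{\mathbb P}_{\hat w}f_\kappa(\varphi,\cdot)\le\mathbb P^\star\varphi+\kappa\hat Z=\kappa\hat Z .$$
Hence $K_\tau=1$.

The point mass at $\hat w$ shows that $R(\theta)\le\hat Z$. By (7), a value $\theta'$ is feasible in Problem (1) exactly when $R(\theta')\ge\underline\tau$. The function $R$ is nondecreasing and, as an infimum of affine functions, upper semicontinuous. For $\underline\tau=R(\theta)$, the minimum $\Theta\le\theta$ is therefore attained, and $R(\Theta)=\underline\tau$. Every decision has true expected reward zero, so the shortfall equals $\underline\tau$. □

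The upper bounds use three lemmas.

**Lemma 1.** *For every 1-Lipschitz $\varphi$, there is a vector $v$ with $\|v\|\le1$ such that*
$$\big|\mathbb E\varphi(\tilde z+y)-\mathbb E\varphi(\tilde z)-v^\top y\big|\le\|y\|\,\omega(\|y\|)\qquad\forall y\in\mathbb R^N.$$

*Proof.* For smooth $\varphi$, take $v=\mathbb E\nabla\varphi(\tilde z)$. The expression inside the absolute value equals
$$\int_0^1\mathbb E\big[y^\top\nabla\varphi(\tilde z+\lambda y)-y^\top\nabla\varphi(\tilde z)\big]\,d\lambda,$$
and $|y^\top\nabla\varphi|\le\|y\|$. For general $\varphi$, approximate it uniformly by mollification and take a convergent subsequence of the vectors $v$. □

**Lemma 2.** *Under Assumption 1, suppose $F(z_1,\dots,z_S)$ is $(1/S)$-Lipschitz in each argument. For $t\in[1,S]$, we have $F\le\mathbb EF+C\sqrt{t/S}$ with probability at least $1-e^{-t}$.*

*Proof.* The Doob martingale differences of $SF$ are bounded in absolute value by $\|z_s\|+\mathbb E\|\tilde z\|$. They are conditionally centered and subexponential, so their conditional moment generating functions are at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Hence $\mathbb Ee^{\lambda S(F-\mathbb EF)}\le e^{CS\lambda^2}$. Apply Markov's inequality with $\lambda=c\sqrt{t/S}$. □

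**Lemma 3.** *Under Assumptions 1 and 2, let $\nu_\sigma$ be the law of $w^\star+\sigma\tilde\xi$, and let $D_\sigma=\Delta(\mathbb P^\star,\hat{\mathbb P}_{\nu_\sigma})$. Then $D_\sigma$ is $(1/S)$-Lipschitz in each $z_s$. Moreover, $\mathbb ED_0\le CS^{-1/N}$ and*
$$\mathbb ED_\sigma\le C\big(\sigma\omega(\sigma)+\ell(\sigma)\big)\qquad\forall\sigma\in(0,1].$$

*Proof.* Moving $z_s$ translates a component of mass $1/S$, which proves the Lipschitz claim. Write $\hat\mu=\hat{\mathbb P}_{\nu_\sigma}$. Let $\mu_s$ be the law of $\tilde z+\sigma A_s\tilde\xi$ with independent summands, so that $\mu=\frac1S\sum_s\mu_s$ is the mean of $\hat\mu$. Put $q_s=1+\mathbb E\|A_s\tilde\xi\|^{N+3}$. Letting $\rho\to\infty$ in (3) gives $\frac1S\sum_sq_s\le b$.

*Bias.* The function $\omega$ is nondecreasing and subadditive, so $\omega(\lambda\sigma)\le(1+\lambda)\omega(\sigma)$. Since $\tilde\xi$ is centered, Lemma 1 yields
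$$\Delta(\mu,\mathbb P^\star)\le\sigma\omega(\sigma)\,\frac1S\sum_s\mathbb E\big[\|A_s\tilde\xi\|(1+\|A_s\tilde\xi\|)\big]\le C\sigma\omega(\sigma).$$

*Fluctuation.* We use a dyadic decomposition, as in Fournier and Guillin (2015). Let $\mathcal D_j$ be the partition of $\mathbb R^N$ into dyadic cubes $B$ of side $2^{-j}$, with centers $c_B$. For a 1-Lipschitz $\varphi$ with $\varphi(0)=0$, let $\varphi_j$ equal $\varphi(c_B)$ on each $B\in\mathcal D_j$. Then $|\varphi-\varphi_j|\le C2^{-j}$, and $|\varphi_0|\le\|c_B\|$ on $B\in\mathcal D_0$. Telescoping gives, for every $n\ge0$,
$$\Delta(\hat\mu,\mu)\le C2^{-n}+C\sum_{j=0}^n2^{-j}\sum_{B\in\mathcal D_j}(1+\|c_B\|)\,|\hat\mu(B)-\mu(B)| .$$

Let $m_{sj}=\sup_y\Pr[\|\sigma A_s\tilde\xi-y\|\le\sqrt N2^{-j}]$. The number $\hat\mu(B)$ is an average of independent variables with values in $[0,m_{sj}]$ and means $\mu_s(B)$. Its variance is thus at most $S^{-2}\sum_sm_{sj}\mu_s(B)$. We also have
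$$\sum_{B\in\mathcal D_j}(1+\|c_B\|)^{-N-1}\le C2^{jN},\qquad\sum_{B\in\mathcal D_j}(1+\|c_B\|)^{N+3}\mu_s(B)\le Cq_s .$$
By Cauchy–Schwarz, the inner sum over $B$ has expectation at most $C2^{jN/2}(S^{-2}\sum_sq_sm_{sj})^{1/2}$. Condition (3) now gives
$$\mathbb E\Delta(\hat\mu,\mu)\le C2^{-n}+CS^{-1/2}\sum_{j=0}^n2^{j(N/2-1)}\min\{1,(2^j\sigma)^{-d/2}\}.\tag{8}$$

If $d>N-2$, let $n\to\infty$. The terms increase geometrically while $2^j\sigma\le1$ and decrease geometrically afterwards. The bound is then $CS^{-1/2}\sigma^{1-N/2}=C\ell(\sigma)$.

If $d<N-2$ and $\ell=\ell(\sigma)\le1$, choose $2^{-n}\in(\ell/2,\ell]$. The right side of (8) is at most
$$C\ell+CS^{-1/2}\sigma^{-d/2}\ell^{1-(N-d)/2}\le C\ell .$$
If $\ell>1$, choose $n=0$. The bound on $\mathbb ED_0$ is the case $\tilde\xi=0$, $d=0$, which has no bias. □

*Proof of Theorem 2.* Using $\nu_\sigma$ in Definition 1 gives
$$R(\theta)\le D_\sigma+\theta\Upsilon(\hat r)+b\theta\sigma .$$
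Apply Lemmas 2 and 3 at $\sigma=0$ and at $\sigma=2^{-j}$ for $0\le j\le\log_2S$. A union bound gives the stated probability, on an event that does not depend on $\theta$.

If $S^{-1/N}\le\sigma\le1$, there is a grid point $\sigma'\in[\sigma,2\sigma)$. It satisfies $\omega(\sigma')\le2\omega(\sigma)$ and $\ell(\sigma')\le\ell(\sigma)$. If $\sigma<S^{-1/N}$, then $\ell(\sigma)\ge S^{-1/N}$, and the grid point $0$ suffices. This proves (5).

For the consequences, define
$$\sigma_1=\theta^{-(N-k)/N}S^{-1/N},\qquad\sigma_2=S^{-1/(N+\alpha(N-k))}.$$
Direct substitution gives
$$\theta\sigma_1=\ell(\sigma_1)=\theta^{k/N}S^{-1/N},\qquad\sigma_2^{1+\alpha}=\ell(\sigma_2)=S^{-\beta}.\tag{9}$$
When $\theta=0$, omit $\sigma_1$ from the minima below.

Under (4), take $\sigma=\min\{\sigma_1,\sigma_2\}$ in (5) and apply Theorem 1(a) to obtain (6). For a general density, take $\sigma=\min\{\sigma_1,TS^{-1/N}\}$ with $T$ fixed. For large $S$, the infimum is at most
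$$S^{-1/N}\big(2\theta^{k/N}+T\omega(TS^{-1/N})+T^{-k/(N-k)}\big).$$
Let $S\to\infty$ and then $T\to\infty$. □

*Proof of Theorem 3.* We combine two test functions. One gains when the samples move away from their true positions. The other gains from the discreteness of the samples when they move little. Constants may depend on $N,M,a,\alpha$, and $S$ is taken sufficiently large.

*Step 1: The distribution.* Let the coordinates of $\tilde z$ be independent, with density $\frac\alpha4|y|^{\alpha-1}$ for $|y|\le1$ and $\frac14$ for $1<|y|\le2$. A translation by $\sigma\le1$ changes the first piece by at most $\sigma^\alpha$ in $L^1$, because that piece is symmetric and unimodal. It changes the second piece by at most $\sigma$. Summing over coordinates proves (4). The joint density equals $4^{-N}$ on $(1,2)^N$.

We will use the following fact. Suppose a statistic is indexed by one or two vectors in the ball $\{\bar\Upsilon\le5N\}$ and is 1-Lipschitz in each with respect to $\bar\Upsilon$. Suppose also that it changes by at most $C/S$ when one $z_s$ changes. Then, with probability at least $1-1/(5S)$, it is uniformly within
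$$\varepsilon_S=C\sqrt{\log S/S}=o(S^{-\beta})$$
of its mean. This follows from McDiarmid's inequality and a union bound over a $(1/S)$-net with at most $(CS)^{2M}$ points. We use this fact at most five times.

*Step 2: A test function that detects movement.* Let $\psi(z)=\|z\|_1/\sqrt N$, which is 1-Lipschitz. By symmetry, each coordinate $\tilde y$ of $\tilde z$ satisfies
$$\mathbb E|\tilde y+v|-\mathbb E|\tilde y|=\int_0^{|v|}\Pr[|\tilde y|\le\rho]\,d\rho\ge G(|v|),\qquad G(v):=\frac12\int_0^v\min\{\rho^\alpha,1\}\,d\rho .$$
The function $G$ is convex and increasing. Keeping the largest coordinate of each $A_sr$ and applying Jensen's inequality gives
$$\mathbb Eg_\psi(r)\ge N^{-1/2}G\big(\bar\Upsilon(r)/\sqrt N\big).$$
For $\bar\Upsilon(r)\ge5N$, we have the deterministic bound $g_\psi(r)\ge\bar\Upsilon(r)/\sqrt N-4\sqrt N\ge1$. Step 1 therefore gives
$$g_\psi(r)\ge c_\psi\min\{\bar\Upsilon(r)^{1+\alpha},1\}-\varepsilon_S\qquad\forall r\in\mathbb R^M.\tag{10}$$

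*Step 3: A test function that detects discreteness.* Fix $\sigma\in[S^{-1/N},\sigma_2]$ and write $\ell=\ell(\sigma)$, so that $S^{-\beta}\le\ell\le\sigma$. Put $c_0=1/(8a)$. We claim that there are constants $c_1,c_2,C_2$ such that, outside two exceptional events from Step 1, every $r_0$ with $\bar\Upsilon(r_0)\le c_0$ admits a 1-Lipschitz $\varphi$ with
$$
g_\varphi(r)\ge\begin{cases}c_2\ell&\text{if }\bar\Upsilon(r-r_0)\le c_1\sigma,\\-C_2\ell&\text{if }\bar\Upsilon(r)\le2c_0,\\-C_2\sigma&\text{for all }r.\end{cases}\tag{11}
$$

Suppose first that $d\le N-2$. The set
$$\Gamma=\{z_s+A_sr:\ s\in[S],\ \bar\Upsilon(r-r_0)\le\sigma\}$$
lies in $S$ disks of dimension $d$ and radius $a\sigma$. For $\eta\le1$, its $\eta\ell$-neighborhood has volume at most $CS\sigma^d(\eta\ell)^{N-d}=C\eta^{N-d}$. Choose the constant $\eta$ so that this is at most $1/2$, and set $\varphi=-\min\{\operatorname{dist}(\cdot,\Gamma),\eta\ell\}$. At least half of $(1,2)^N$ lies outside the neighborhood, so $\mathbb P^\star\varphi\le-4^{-N}\eta\ell/2$. Since $\varphi$ vanishes on $\Gamma$ and is at least $-\eta\ell$, (11) follows.

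Suppose next that $d>N-2$, so $\ell=S^{-1/2}\sigma^{1-N/2}$. Fix a nonzero 1-Lipschitz function $\chi$ that vanishes outside $(0,1)^N$ and has integral zero. Choose $n\asymp\sigma^{-N}$ disjoint cubes $y_j+(0,\sigma)^N$ in $[5/4,7/4]^N$, and put
$$\chi_j(z)=\sigma\chi\big((z-y_j)/\sigma\big).$$
Every signed sum $\sum_j\pm\chi_j$ is 1-Lipschitz, is bounded by $\sigma/2$, and has $\mathbb P^\star$-mean zero. Define
$$Y_j(r)=\frac1S\sum_s\chi_j(z_s+A_sr),\qquad T_1(r)=\sum_j|Y_j(r)|,\qquad T_2(r,r_0)=\sum_j|Y_j(r)-Y_j(r_0)| .$$

If $\bar\Upsilon(r)\le2c_0$, then $\|A_sr\|\le1/4$. Each function $\chi_j(\cdot+A_sr)$ is then supported where the density is constant. The summands of $SY_j(r)$ are therefore centered, bounded by $\sigma$, and have variance $4^{-N}\sigma^{N+2}\int\chi^2$.

Since $S\sigma^N\ge1$, it follows that $\mathbb EY_j^4\le C(\mathbb EY_j^2)^2$. Hölder's inequality gives $\mathbb E|Y_j|\asymp(\mathbb EY_j^2)^{1/2}$, and hence
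$$\mathbb ET_1(r)\asymp\sigma^{-N}S^{-1/2}\sigma^{N/2+1}=\ell .$$
Likewise, the summands of $S(Y_j(r)-Y_j(r_0))$ are centered, with variance at most $C\sigma^N\bar\Upsilon(r-r_0)^2$. Thus
$$\mathbb ET_2(r,r_0)\le C\ell\,\bar\Upsilon(r-r_0)/\sigma .$$

Writing $T_1$ and $T_2$ as maxima over signed sums shows that Step 1 applies to both. Take $\varphi=\sum_j\operatorname{sign}(Y_j(r_0))\chi_j$. Then
$$g_\varphi(r)\ge T_1(r_0)-T_2(r,r_0),\qquad g_\varphi(r)\ge-T_1(r),\qquad g_\varphi(r)\ge-\sigma .$$
Since $\varepsilon_S=o(\ell)$, these prove (11) for a small enough $c_1$.

*Step 4: Combining the test functions.* For $\eta\in[0,1]$, the function $(\psi+\eta\varphi)/2$ is 1-Lipschitz. By (7), for any $\mathcal W$,
$$2R(\theta)\ge\inf_{r\in\mathbb R^M}\big\{g_\psi(r)+\eta g_\varphi(r)+\theta\bar\Upsilon(r-\hat r)\big\}.\tag{12}$$
Suppose $\sigma$ and $r_0$ are chosen so that, for a constant $c_3>0$,
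$$c_\psi\min\{\bar\Upsilon(r)^{1+\alpha},1\}+\theta\bar\Upsilon(r-\hat r)\ge c_3\ell\quad\text{whenever }\bar\Upsilon(r-r_0)>c_1\sigma.\tag{13}$$
Take $\eta=\min\{1,c_3/(2C_2)\}$. By (10) and (11), the expression in braces in (12) is at least:

- $\eta c_2\ell-\varepsilon_S$, if $\bar\Upsilon(r-r_0)\le c_1\sigma$;
- $c_3\ell/2-\varepsilon_S$, if $\bar\Upsilon(r-r_0)>c_1\sigma$ and $\bar\Upsilon(r)\le2c_0$;
- $c_\psi(2c_0)^{1+\alpha}-C_2\sigma-\varepsilon_S$, if $\bar\Upsilon(r)>2c_0$.

Thus (13) implies $R(\theta)\ge c\ell$.

By (9), condition (13) holds for $\sigma=\sigma_2$ and $r_0=0$. This proves $R(\theta)\ge cS^{-\beta}$.

It remains to treat $\theta^{k/N}S^{-1/N}>S^{-\beta}$, in which case $\sigma_1\in[S^{-1/N},\sigma_2]$. If $\bar\Upsilon(\hat r)\le c_0$, then (13) holds for $\sigma=\sigma_1$ and $r_0=\hat r$. This gives $R(\theta)\ge c\theta^{k/N}S^{-1/N}$.

If $\bar\Upsilon(\hat r)>c_0$, every $r$ has $\bar\Upsilon(r)\ge c_0/2$ or $\bar\Upsilon(r-\hat r)\ge c_0/2$. Taking $\eta=0$ in (12) gives $2R(\theta)\ge c\theta-\varepsilon_S$. The same conclusion follows, because $\theta\ge\theta\sigma_1=\theta^{k/N}S^{-1/N}>S^{-\beta}$. □

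*Proof of Theorem 4.* We use the inequality
$$\Upsilon_\alpha(r+r')\le2\Upsilon_\alpha(r)+2\Upsilon_\alpha(r').\tag{14}$$

(a) Since $\bar A\tilde\xi=0$ and $\mathbb E\|\tilde\xi\|_S^2\le b$, identity (9) gives $\mathbb E\Upsilon_\alpha(\sigma_2\tilde\xi)\le bS^{-\beta}$. Hence
$$R(\theta)\le D_{\sigma_2}+2\theta\big(\Upsilon_\alpha(\hat r)+bS^{-\beta}\big).$$
By Lemmas 2 and 3, $D_{\sigma_2}\le C(S^{-\beta}+\sqrt{t/S})$ with probability at least $1-e^{-t}$. Apply Theorem 1(a).

(b) If $\kappa^\circ=0$, then $f_K(x^\circ,\cdot)\ge V^\circ$ everywhere and the claim is immediate. Otherwise, let $\varphi=f_{\kappa^\circ}(x^\circ,\cdot)/\kappa^\circ$, a fixed 1-Lipschitz function. Define $X(r)$ by
$$g_\varphi(r)=g_\varphi(0)+\mathbb Eg_\varphi(r)+X(r).$$
By Lemma 2, $g_\varphi(0)\ge-C\sqrt{t/S}$ with probability at least $1-e^{-t}$. By Lemma 1 and Jensen's inequality,
$$\mathbb Eg_\varphi(r)\ge-\|\bar Ar\|-L\|r\|_S^{1+\alpha}.$$

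We now bound $X$, noting that $X(0)=0$. The increment $X(r)-X(r')$ is an average of independent centered variables bounded by $2\|A_s(r-r')\|$. By Hoeffding's inequality, it is sub-Gaussian with parameter $C\|r-r'\|_S/\sqrt S$. A $\|\cdot\|_S$-ball of radius $\delta$ has $\varepsilon$-covering number at most $(3\delta/\varepsilon)^M$ for $\varepsilon\le\delta$. The tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6) therefore gives
$$\Pr\Big[\sup_{\|r\|_S\le\delta}|X(r)|>C_0\delta\sqrt{(M+t')/S}\Big]\le2e^{-t'}\qquad\forall\delta,t'>0.$$

Let $m=\sqrt{(M+t)/S}\le\sqrt2$, and define
$$C_1=\sup_{j\ge1}2C_0\sqrt{1+j}\;2^{-(j-1)\alpha},\qquad\delta_j=2^j(C_1m)^{1/\alpha}.$$
Apply the tail bound with $(\delta,t')=(\delta_j,t+j)$ for all $j\ge0$. The total failure probability is at most $4e^{-t}$. If $\delta_{j-1}<\|r\|_S\le\delta_j$, then
$$|X(r)|\le2C_0m\sqrt{1+j}\,\|r\|_S\le\delta_{j-1}^\alpha\|r\|_S\le\|r\|_S^{1+\alpha}.$$
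If $\|r\|_S\le\delta_0$, then $|X(r)|\le Cm^{1+1/\alpha}\le Cm^2$.

Adding the three bounds and using (14), we obtain, for every $r$,
$$g_\varphi(r)\ge-(1+L)\Upsilon_\alpha(r)-C\big(M/S+\sqrt{t/S}\big)\ge-\theta_0\Upsilon_\alpha(\hat r-r)-C\mathcal E .$$
For $K\ge\kappa^\circ$, we have $f_K\ge f_{\kappa^\circ}$. Therefore
$$\hat{\mathbb P}_wf_K(x^\circ,\cdot)+K\theta_0\Upsilon_\alpha(\hat w-w)\ge V^\circ-C\kappa^\circ\mathcal E\qquad\forall w\in\mathcal W,$$
which proves (b). The failure probabilities in (a) and (b) sum to at most $6e^{-t}$.

(c) By (b), the largest feasible guarding target is at least $V^\circ-C\kappa^\circ\mathcal E$. Apply (a) with $\theta=\theta_0$. □

*Proof of Proposition 1.* Let $\sigma=S^{-1/(N+2\alpha)}$. Place $n\asymp\sigma^{-N}$ functions $\chi_j$, as in the proof of Theorem 3, on disjoint cubes in $[-1,1]^N$. For $x,v\in\{-1,1\}^n$ and a small constant $\eta\in(0,1]$, define
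$$f(x,z)=\sum_jx_j\chi_j(z),\qquad p_v(z)=4^{-N}\big(1+\eta\sigma^{\alpha-1}f(v,z)\big)\quad\text{on }[-2,2]^N.$$
Each $p_v$ is a density bounded below by $4^{-N}/2$. A translation of length $\rho$ changes its perturbation term by at most $C\min\{\sigma^\alpha,\sigma^{\alpha-1}\rho\}\le C\rho^\alpha$ in $L^1$. It changes the uniform term by at most $C\min\{\rho,1\}$. Hence (4) holds with $L$ independent of $S$.

Under $p_v$, the regret of $x$ is a constant multiple of $\sigma^{N+1+\alpha}$ times the Hamming distance between $x$ and $v$. If $v$ and $v'$ differ in one coordinate, the chi-square divergence between $p_v$ and $p_{v'}$ is at most $C\eta^2\sigma^{N+2\alpha}=C\eta^2/S$. For small $\eta$, their $S$-fold products are thus within total variation distance $1/2$.

Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every rule has expected Hamming error at least $n/4$ for some $v$. Its expected regret is at least $c\sigma^{1+\alpha}$. □

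*Proof of Proposition 2.* Let $2\lambda>0$ be a lower bound on the supremum in the statement. Since $\|\bar Ar\|\le\bar\Upsilon(r)$, we have $\lambda\le1/2$. As noted after (2), $\hat\Delta:=\Delta(\mathbb P^\star,\hat{\mathbb P}_{\hat w})\ge c_NS^{-1/N}$ for a constant $c_N>0$. Put $\gamma=\lambda c_NS^{-1/N}/2$.

Let $\mathcal X=\{x^\circ\}\cup\mathcal F$. The reward of $x^\circ$ is the first coordinate of $z$, and the reward of $\varphi\in\mathcal F$ is $\varphi(z)-\gamma$. Then $x^\circ$ has true expected reward zero, and every other decision has regret $\gamma$.

The empirical reward $\hat m$ of $x^\circ$ is $O_p(S^{-1/2})$, so $\hat m<\gamma$ with probability tending to one. Choose $\hat\varphi\in\mathcal F$ with $\hat{\mathbb P}_{\hat w}\hat\varphi=\hat\Delta$. The decision $\lambda\hat\varphi$ has a $\lambda$-Lipschitz reward whose empirical mean is at least $\gamma$. It is strictly preferred to $x^\circ$ in each of the earlier models.

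- In predict-then-optimize, this follows from $\gamma>\hat m$.
- In robust optimization with radius $\rho$, its value is at least $\gamma-\lambda\rho$, while the value of $x^\circ$ is $\hat m-\rho$.
- In robust satisficing, $x^\circ$ requires $\tau\le\hat m$ and $\kappa\ge1$. For such targets, $\lambda\hat\varphi$ is feasible with $\kappa=\lambda$.
- In Problem (1) with the nominal metric, $x^\circ$ requires $K\ge1$, $\underline\tau\le\hat m$, and $K\theta\ge2\lambda$. The last condition follows by scaling $w-\hat w$ in the constraint. Under the first two conditions, $\lambda\hat\varphi$ is feasible with $K\theta=\lambda$.

Finally, $\hat Z=\hat\Delta-\gamma>\hat m$, and the argument in Theorem 1(b) gives $K_{\hat Z}=1$. Apply Theorem 4(c) with $\kappa^\circ=1$, $V^\circ=0$, and $t=\log S$. The regret is $O_p(S^{-\beta})$, where $\beta>1/N$. With probability tending to one, it is less than $\gamma$ and hence zero. □
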